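\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}

\title{Converse transfer theorems for multivariate scale-mixed stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\renewcommand{\P}{{\sf P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\To}{\Longrightarrow}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\sloppy
\maketitle

\begin{center}{\bf Abstract}\end{center}

Korolev and Zeifman gave a criterion for a randomly indexed sequence of random vectors to converge to a scale mixture of stable laws, under the hypothesis that the non-randomly indexed sequence is asymptotically stable. We study when this hypothesis is itself necessary. The indices are independent of the sequence, and their normalized limit is not identically zero. For arbitrary sequences, with norming constants whose successive ratios tend to one, we prove that the hypothesis is equivalent to convergence to the mixture together with slow oscillation. For sums in row-wise i.i.d.\ arrays neither side condition is needed if the limit law is symmetric, or is full and operator stable in dimension at least two. In these cases any two of the three convergences in Gnedenko's transfer theorem imply the third. On the line, this holds for all mixing laws with finite mean if and only if the stable limit is symmetric, is totally skewed, or has index greater than one. The counterexamples answer in the negative a uniqueness question of random summation theory dating from the 1970s: two different L\'evy processes can have the same distribution at one and the same independent positive random time.

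\section{Introduction}

This paper deals with sequences of random vectors observed at an independent random index, and with what their limit law says about the behavior at non-random indices. For random vectors $S_k$ in $\R^r$, random indices $N_n$ independent of them, and positive constants $b_k\to\infty$, $d_n\to\infty$, consider the statements
$$
{\rm(a)}\ \ \frac{S_k}{b_k}\To Y,\qquad
{\rm(b)}\ \ \frac{b_{N_n}}{d_n}\To T,\qquad
{\rm(c)}\ \ \frac{S_{N_n}}{d_n}\To T\circ Y,
$$
where $\circ$ is the product of independent factors. The main theorem of Korolev and Zeifman \cite[Theorem 5]{KZ2019} assumes that (a) holds with an elliptically contoured stable $Y$ and that $N_n\to\infty$ in probability. It asserts that $S_{N_n}/d_n$ has a limit law exactly when (b) holds for some $T$, the limit being given by (c). The journal version \cite{KKZ2020} also treats strictly stable laws. Univariate predecessors are in \cite{Korolev1994, Korolev1997}, and a version for double arrays is in \cite{KZ2014}. These criteria describe the index, with (a) or a substitute for it as a standing hypothesis. Our aim is to derive (a) from (b) and (c).

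For sums this is an old problem. Let $S_{n,k}=X_{n,1}+\ldots+X_{n,k}$, where the summands in each row are independent and identically distributed (i.i.d.) and independent of $N_n$. Let $k_n\to\infty$ be integers, and consider the statements
$$
{\rm(A)}\ \ S_{n,k_n}\To Y,\qquad
{\rm(B)}\ \ \frac{N_n}{k_n}\To U,\qquad
{\rm(C)}\ \ S_{n,N_n}\To Y(U).
$$
Here $Y$ is infinitely divisible, and $Y(U)$ is the L\'evy process generated by $Y$ taken at the independent time $U$. The transfer theorem of Gnedenko and Fahim \cite{GF1969} says that (A) and (B) imply (C). Following a question of Gnedenko, its inversion was studied by Sz\'asz and Freyer \cite{SF1971} and by Sz\'asz \cite{Szasz1972}. The passage from (B) and (C) to (A) leads to the following question:
\begin{quote}
If $Y$ and $\widetilde Y$ are infinitely divisible, $\P(U>0)>0$ and $\widetilde Y(U)\eqd Y(U)$, must $\widetilde Y\eqd Y$?
\end{quote}
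The answer is clearly positive if both laws are known to be symmetric, or if the Laplace transform of $U$ is injective on the closed right half-plane. Several special cases are treated in \cite[Chapter 4]{GK1996}, where the general question is left open. Sarantsev \cite[Section 2.4]{Sarantsev2026} reviews its history and reports in 2026 that it has been neither proved nor refuted. Lemma 3.5 of his paper gives the equivalence of (A) and (C) for normalized sums of one univariate sequence, when $\E U=1$ and the indices come from a branching semigroup associated with $U$.

Our results are as follows. In all of them the limit $T$ or $U$ is assumed not to vanish almost surely.

\begin{itemize}
\item Let the sequence $S_k$ be arbitrary and $d_{n+1}/d_n\to1$. Let $Y$ be a nonzero stable vector or, more generally, any nonzero vector with a finite moment of some positive order. Under (b), condition (a) holds if and only if (c) holds and the laws of $S_k/b_k$ oscillate slowly. This is Theorem 3, which also contains Theorem 5 of \cite{KZ2019}.

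\item The uniqueness question has a positive answer for every $U$ if $Y$ is symmetric, and also if $r\ge2$ and $Y$ is a full operator stable vector. No symmetry or stability of $\widetilde Y$ is assumed (Theorem 1). For such nondegenerate $Y$, any two of (A), (B), (C) imply the third (Theorem 4).

\item In general the answer is negative. A univariate stable law has the uniqueness property for all $U$ with finite mean if and only if it is symmetric, is totally skewed, or has index $\alpha>1$. For every other stable law, uniqueness and the converse transfer theorem fail with a bounded integer-valued $U$ (Theorems 2 and 4).
\end{itemize}

Thus the multivariate problem for stable laws has a better answer than the univariate one. For full stable limits of arrays one case remains undecided: $r=1$, $\E U=\infty$, and $Y$ asymmetric with $\alpha>1$ or totally skewed.

Section 2 fixes the notation and collects two lemmas on Fourier transforms. Section 3 is devoted to the uniqueness question. The limit theorems are proved in Section 4, first for arbitrary sequences and then for sums.

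\section{Preliminaries}

\subsection{Notation and definitions}

Weak convergence and equality in law are denoted by $\To$ and $\eqd$. We metrize weak convergence by
$$
\lambda(\xi,\eta)=\sup|\E g(\xi)-\E g(\eta)|,
$$
where $g$ ranges over functions with $|g|\le1$ and Lipschitz constant at most $1$. A vector $Y$ is {\it symmetric} if $Y\eqd-Y$, {\it nondegenerate} if it is not constant, and {\it full} if it is not concentrated on an affine hyperplane.

Let ${\cal U}_+$ be the set of nonnegative random variables $U$ with $\P(U>0)>0$, and let $\Pi=\{z\in\mathbb{C}:\Re z\ge0\}$. For $U\in{\cal U}_+$ the function
$$
L_U(z)=\E e^{-zU},\qquad z\in\Pi,
$$
is continuous on $\Pi$, analytic inside $\Pi$, and strictly decreasing on $[0,\infty)$. If $U_n\To U$, then $L_{U_n}\to L_U$ uniformly on compact subsets of $\Pi$.

An infinitely divisible vector $Y$ has characteristic function $e^{-\psi(t)}$, where the {\it exponent} $\psi:\R^r\to\Pi$ is continuous, $\psi(0)=0$ and $\psi(-t)=\overline{\psi(t)}$. The characteristic function of $Y(U)$ is $L_U(\psi(t))$. If $Y$ is strictly $\alpha$-stable, then $Y(U)\eqd U^{1/\alpha}\circ Y$, which is a scale-mixed stable vector in the terminology of \cite{KZ2019}.

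We say that $Y$ is {\it determined by its $U$-mixture} if $\widetilde\psi=\psi$ is the only exponent of an infinitely divisible law that satisfies
$$
L_U(\widetilde\psi(t))=L_U(\psi(t)),\qquad t\in\R^r.\eqno(1)
$$

\subsection{Stable and operator stable distributions}

A nondegenerate univariate stable law has, for $t>0$, the exponent
$$
\psi(t)=\begin{cases}
\sigma t^{\alpha}\big(1-i\beta\tan\frac{\pi\alpha}{2}\big)-iat,&\alpha\ne1,\\[2pt]
\sigma t\big(1+\frac{2i\beta}{\pi}\log t\big)-iat,&\alpha=1,
\end{cases}\eqno(2)
$$
with $0<\alpha\le2$, $|\beta|\le1$, $\sigma>0$, $a\in\R$. For $\alpha<2$ its L\'evy measure has the density
$$
\nu(x)=c\,(1+\beta\operatorname{sign}x)|x|^{-1-\alpha}\eqno(3)
$$
with some $c>0$. The law is {\it totally skewed} if $|\beta|=1$, and then $\E e^{-\beta Y}<\infty$. See \cite[Sections 14 and 25]{Sato1999}.

A full infinitely divisible vector is {\it operator stable} if there are a matrix $\Lambda$, whose eigenvalues have positive real parts, and vectors $a(c)$ such that $c\psi(t)=\psi(c^{\Lambda}t)-it^{\top}a(c)$ for all $c>0$. These are the full limits of affinely normalized sums of i.i.d.\ vectors \cite{Sharpe1969}. Every full $\alpha$-stable law, with any skewness and shift, is of this kind, with $\Lambda=\alpha^{-1}I$. The function $R=\Re\psi$ satisfies
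$$
R(c^{\Lambda}t)=cR(t),\qquad R(t)>0\ \ (t\ne0),\qquad \lim_{\|t\|\to\infty}R(t)=\infty.\eqno(4)
$$
The first relation is immediate. If the closed group $\{R=0\}$ contained some $t\ne0$, it would contain the curve $c^{\Lambda}t$ and therefore a line, contrary to fullness. For the last relation, write $t=c^{\Lambda}\theta$ with $\|\theta\|=1$ and note that $c\to\infty$ as $\|t\|\to\infty$.

\subsection{Scale mixtures and Fourier transforms}

For a finite measure $\mu$ on $\R$ put $\widehat\mu(s)=\int e^{isx}\mu(dx)$. We use the following consequence of the reflection principle: a function that is continuous on a closed strip, analytic inside it and zero on a boundary interval vanishes identically. The first lemma goes back to Marcinkiewicz \cite{Marcinkiewicz1938}.

\smallskip

{\sc Lemma 1}. {\it Let $\mu$ and $\varkappa$ be finite positive measures on $\R$, and let $\int e^{\epsilon x}\mu(dx)<\infty$ for some real $\epsilon\ne0$. If $\widehat\mu=\widehat\varkappa$ near zero, then $\mu=\varkappa$.}

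\smallskip

{\sc Proof}. We may take $\epsilon>0$. Let $\varkappa_+$ and $\varkappa_-$ be the restrictions of $\varkappa$ to $(0,\infty)$ and $(-\infty,0]$. The function $\widehat\varkappa_+$ extends analytically to $\Im s>0$, and $\widehat\mu-\widehat\varkappa_-$ extends to $-\epsilon<\Im s<0$. Both extensions are continuous up to the real axis, and they agree on an interval around zero. By Morera's theorem $\widehat\varkappa_+$ is analytic at zero, so $\int e^{\epsilon'x}\varkappa_+(dx)<\infty$ for some $\epsilon'\in(0,\epsilon)$ \cite[Section 7.1]{Lukacs1970}. Now $\widehat\mu-\widehat\varkappa$ is continuous on $-\epsilon'\le\Im s\le0$, analytic inside and zero on a boundary interval. Hence it vanishes. $\Box$

\smallskip

The second lemma is a variant of Teicher's argument \cite{Teicher1961}.

\smallskip

{\sc Lemma 2}. {\it Let $0<\E\|Y\|^{\epsilon}<\infty$ for some $\epsilon>0$. If $T,T'\ge0$ and $T\circ Y\eqd T'\circ Y$, then $T\eqd T'$.}

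\smallskip

{\sc Proof}. Put $m_{\xi}(s)=\E\big[\|\xi\|^{is};\,\xi\ne0\big]$. Then $m_Tm_Y=m_{T'}m_Y$ on $\R$. The function $m_Y$ is continuous on $-\epsilon\le\Im s\le0$ and analytic inside, and $m_Y(0)>0$. So it is nonzero on a dense subset of $\R$, and $m_T=m_{T'}$. The laws of $T$ and $T'$ therefore agree on $(0,\infty)$, and hence everywhere. $\Box$

\section{Distributions determined by their mixtures}

\subsection{Symmetric laws and multivariate operator stable laws}

A Laplace transform can take real values off the real axis. The next lemma shows that such points cannot be joined to the origin within the set where it is real. No moment of $U$ is required.

\smallskip

{\sc Lemma 3}. {\it Let $U\in{\cal U}_+$. If $K\subset\Pi$ is connected, $0\in K$ and $L_U$ is real on $K$, then $K\subset[0,\infty)$.}

\smallskip

{\sc Proof}. For $z=x+iy\in\Pi$ put
$$
v(z)=-\Im L_U(z)=\E e^{-xU}\sin yU.
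$$
This function is continuous on $\Pi$ and harmonic inside, $|v|\le1$ and $v(\bar z)=-v(z)$. At a point $x>0$ we have $v=0$ and $\partial v/\partial y=\E Ue^{-xU}>0$. So $v$ has the sign of $y$ in a neighborhood of that point.

Define $\Theta(x+iy)=x+i|y|$ for $y\ne0$, and $\Theta(x)=0$. The restriction of $\Theta$ to $\{v=0\}$ is continuous: it is locally constant at positive real points, and $|\Theta(z)|\le|z|$. Thus $K'=\Theta(K)$ is a connected subset of $\{v=0\}$ in the closed first quadrant. It contains $0$ and no positive real point. We must show that $K'=\{0\}$.

Suppose that $z_1\in K'$, $z_1\ne0$. Fix $0<\epsilon<|z_1|$, and let $Q=\{x>0,\ y>0,\ |z|<\epsilon\}$. The function
$$
\omega(z)=\frac2\pi\arg\frac{\epsilon^2+z^2}{\epsilon^2-z^2}
$$
is harmonic for $|z|<\epsilon$ and vanishes on the real diameter. In $Q$ it lies between $0$ and $1$, and it tends to $1$ on the open circular arc of $\partial Q$. Choose $x_0\in(0,\epsilon)$ so small that
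$$
\frac{\partial\omega}{\partial y}(x_0)=\frac{8\epsilon^2x_0}{\pi(\epsilon^4-x_0^4)}<\E Ue^{-x_0U}=\frac{\partial v}{\partial y}(x_0).\eqno(5)
$$
This is possible because, as $x_0\downarrow0$, the left side tends to zero while the right side is positive and increases. Let $\Omega$ be the component of $Q\cap\{v>0\}$ that contains $x_0+iy$ for all small $y>0$.

We claim that $\partial\Omega$ contains a point $iy_0$, $0<y_0<\epsilon$, with $v(iy_0)>0$. Otherwise $v=0$ on $\partial\Omega\cap\{|z|<\epsilon\}$. Then the bounded harmonic function $v-\omega$ has nonpositive upper limits at all points of $\partial\Omega$, except possibly $\epsilon$ and $i\epsilon$. The maximum principle for bounded functions allows finitely many exceptional boundary points (Lindel\"of, see \cite[Section I.1]{GM2005}). Hence $v\le\omega$ in $\Omega$, which contradicts (5).

A small half-disc centered at $iy_0$ lies in $Q\cap\{v>0\}$ and meets $\Omega$, so it lies in $\Omega$. Consequently there is a simple polygonal arc from $x_0$ to $iy_0$ whose other points belong to $\Omega$. This arc and its reflections in the axes form a Jordan curve that separates $0$ from $z_1$. So $K'$ meets the arc. But the only zero of $v$ on the arc is $x_0$, and $x_0\notin K'$. $\Box$

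\smallskip

{\sc Lemma 4}. {\it If $r\ge2$ and $h:\R^r\to\R$ is continuous and odd, then the component of the origin in $\{h=0\}$ is unbounded.}

\smallskip

{\sc Proof}. By restriction to a plane we may take $r=2$. We use Zoretti's theorem \cite[Chapter VI]{Whyburn1942}: a component $C$ of a compact plane set $M$ is enclosed by a Jordan curve that misses $M$ and lies in any prescribed neighborhood of $C$.

Suppose that the component of the origin lies in an open disc $D$. Apply the theorem to $M=\{h=0\}\cap\overline D$. We get a Jordan curve $J\subset D$ around the origin on which $h$ has a constant nonzero sign. On $-J$ the sign is opposite, so $-J$ lies either entirely inside or entirely outside $J$. However, if $t$ is a point of $J$ nearest to the origin, then $-t$ is not outside $J$. If $t$ is a farthest point, then $-t$ is not inside $J$. This is a contradiction. $\Box$

\smallskip

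{\sc Theorem 1}. {\it Let $Y$ be an infinitely divisible vector in $\R^r$. Suppose that either $Y$ is symmetric, or $r\ge2$ and $Y$ is full and operator stable. Then $Y$ is determined by its $U$-mixture for every $U\in{\cal U}_+$.}

\smallskip

{\sc Proof}. Let (1) hold, and let $C$ be the component of the origin in $\{\Im\psi=0\}$. The set $\widetilde\psi(C)$ is connected and contains $0$, and $L_U$ is real on it. By Lemma 3 it lies in $[0,\infty)$, where $L_U$ is injective. Therefore
$$
\widetilde\psi=\psi\quad\text{on }C.\eqno(6)
$$
If $Y$ is symmetric, then $C=\R^r$ and the proof is complete.

In the other case put $\Gamma_{\rho}=\{t:R(t)=\rho\}$ for $\rho>0$. By (4), $\Gamma_{\rho}$ is the image of $\R^r\setminus\{0\}$ under the continuous map $t\mapsto(\rho/R(t))^{\Lambda}t$. Since $r\ge2$, it is connected. The function $\Im\psi$ is odd, so Lemma 4 and (4) give $R(C)=[0,\infty)$. Thus each $\Gamma_{\rho}$ meets $C$.

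The derivative $L_U'$ has at most countably many zeros inside $\Pi$. Let $\rho$ differ from their real parts. The set $\{t\in\Gamma_{\rho}:\widetilde\psi(t)=\psi(t)\}$ is closed, and it is nonempty by (6). By (1) it is also open in $\Gamma_{\rho}$, because $L_U$ is injective near each point of the line $\Re z=\rho$. So it equals $\Gamma_{\rho}$.

It follows that, for each $t\ne0$, the two exponents agree at $c^{\Lambda}t$ for all but countably many $c>0$. It remains to let $c\to1$. $\Box$

\subsection{Univariate stable laws}

On the line, the curve $\psi(t)$ cannot bypass a critical point of $L_U$, and a second solution of (1) may branch off there. The next theorem says when such a solution can be the exponent of an infinitely divisible law.

\smallskip

{\sc Theorem 2}. {\it Let $Y$ be a stable random variable with exponent $(2)$.
\begin{enumerate}
\item[{\rm(i)}] If $\alpha>1$, or $|\beta|=1$, or $\beta=a=0$, then $Y$ is determined by its $U$-mixture for every $U\in{\cal U}_+$ with $\E U<\infty$.
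\item[{\rm(ii)}] If $\alpha\le1$, $|\beta|<1$ and $(\beta,a)\ne(0,0)$, then there is a bounded random variable $U$ with positive integer values such that $Y$ is not determined by its $U$-mixture.
\end{enumerate}}

{\sc Proof}. {\it Part} (i). The symmetric case is contained in Theorem 1. In the other cases let (1) hold. For $z,w\in\Pi$ we have
$$
L_U(z)-L_U(w)=(w-z)\int_0^1\E Ue^{-U(sz+(1-s)w)}ds,
$$
and the integral tends to $\E U>0$ as $z,w\to0$. Hence $\widetilde\psi=\psi$ on some interval $[-\delta,\delta]$. If $|\beta|=1$, Lemma 1 finishes the proof.

Let $\alpha>1$, and let $\widetilde\nu$ be the L\'evy measure of $\widetilde\psi$. Then
$$
\int_{\R}\int_0^{\delta}\frac{1-\cos tx}{t^2}\,dt\,\widetilde\nu(dx)\le\int_0^{\delta}\frac{\Re\widetilde\psi(t)}{t^2}\,dt=\sigma\int_0^{\delta}t^{\alpha-2}dt<\infty.
$$
For $|x|\ge1$ the inner integral is at least a positive constant times $|x|$. So $\int_{|x|\ge1}|x|\widetilde\nu(dx)<\infty$, and $\widetilde\psi$ is continuously differentiable.

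Suppose that $t_0=\sup\{t:\widetilde\psi=\psi\text{ on }[0,t]\}$ is finite. Then $\widetilde\psi'(t_0)=\psi'(t_0)\ne0$, and $z_0=\psi(t_0)$ lies inside $\Pi$. Near $z_0$ write $L_U(z)-L_U(z_0)=\chi(z)^m$, where $\chi$ is analytic, $\chi(z_0)=0$ and $\chi'(z_0)\ne0$. For $t$ slightly greater than $t_0$, the ratio $\chi(\widetilde\psi(t))/\chi(\psi(t))$ is an $m$th root of unity by (1). It tends to $\widetilde\psi'(t_0)/\psi'(t_0)=1$ as $t\downarrow t_0$, so it equals $1$ near $t_0$. Since $\chi$ is locally injective, this contradicts the definition of $t_0$.

\smallskip

{\it Part} (ii). We make $-L_U'$ proportional to a high power of a function with two zeros on the curve $\psi(t)$. Between these zeros, (1) will have a second solution close to $\psi$.

{\it Step 1: the mixing law.} By (2) and the assumption $(\beta,a)\ne(0,0)$, the function $\Im\psi'$ is either strictly monotone on $(0,\infty)$ or a nonzero constant. So it has no zeros on some interval $(0,\delta)$, on which $|\Im\psi|$ increases continuously from zero. Choose $0<t_1<t_2<\delta$ so that
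$$
z_j=\psi(t_j)=x_j\pm\frac{i\pi}{l_j},\qquad l_j\in\mathbb{N},\quad j=1,2,
$$
and put
$$
P(z)=\big(1+e^{-l_1(z-x_1)}\big)\big(1+e^{-l_2(z-x_2)}\big).
$$
The zeros of the $j$th factor are simple, lie on the line $\Re z=x_j$, and include $z_j$. Since $\Re\psi(t)=\sigma t^{\alpha}$ is strictly increasing, the only zeros of $P$ on the arc $\Gamma=\psi([t_1,t_2])$ are the simple zeros $z_1$ and $z_2$. As $t\to t_j$,
$$
(t-t_j)\frac{P'(\psi(t))}{P(\psi(t))}\longrightarrow\frac1{\psi'(t_j)}\notin\R.
$$
Thus $P'/P$ is not real near the ends of the open arc, and the real values it takes on that arc form a bounded set. Choose a positive integer $K$ outside this set, and put $H(z)=e^{-Kz}P(z)$. Then $H'=e^{-Kz}(P'-KP)$ has no zeros on $\Gamma$, and hence none on the closure of a bounded open neighborhood $W$ of $\Gamma$.

For $m\in\mathbb{N}$ we have $H(z)^m=\sum_u c_ue^{-uz}$, a finite sum over positive integers $u$ with $c_u>0$. Define $U=U_m$ by $\P(U=u)=\gamma_mc_u/u$, where $\gamma_m$ is the normalizing constant. Then $L_U$ is entire, and
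$$
L_U'(z)=-\gamma_mH(z)^m.\eqno(7)
$$

{\it Step 2: a second branch.} For $z\in W$ and $\varepsilon\in\mathbb{C}$ put
$$
w(z)=\frac{H(z)}{H'(z)},\qquad
q(z,\varepsilon)=1+\varepsilon\int_0^1\frac{H'(z+s\varepsilon w(z))}{H'(z)}\,ds.
$$
These functions are analytic, also at $z_1$ and $z_2$, and
$$
H(z+\varepsilon w(z))=H(z)q(z,\varepsilon).\eqno(8)
$$
Moreover, $q(z,\varepsilon)=1+\varepsilon+O(|\varepsilon|^2)$ as $\varepsilon\to0$, uniformly in $z\in W$. Therefore
$$
\Phi_m(z,\tau)=\int_0^{\tau}q(z,\zeta/m)^m\,d\zeta\longrightarrow e^{\tau}-1\qquad(m\to\infty)
$$
uniformly for $z\in W$ and $|\tau-2\pi i|\le1$. By Rouch\'e's theorem, for all large $m$ and every $z\in W$ the function $\Phi_m(z,\cdot)$ has exactly one zero $\tau_m(z)$ in $|\tau-2\pi i|<1$, and this zero is simple. By the implicit function theorem $\tau_m$ is analytic in $W$. Put $h_m=\tau_mw/m$. From (7) and (8),
$$
L_U(z+h_m(z))-L_U(z)=-\frac{\gamma_m}{m}\,w(z)H(z)^m\,\Phi_m(z,\tau_m(z))=0.\eqno(9)
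$$
On $\Gamma$ the function $h_m$ vanishes exactly at $z_1$ and $z_2$. Since $h_m=O(1/m)$ on $W$, Cauchy's estimates show that $h_m'$ and $h_m''$ are $O(1/m)$ on $\Gamma$.

{\it Step 3: infinite divisibility.} Let $\Delta(t)=h_m(\psi(t))$ for $t\in[t_1,t_2]$, let $\Delta(t)=0$ for the other $t\ge0$, and let $\Delta(-t)=\overline{\Delta(t)}$. Then $\Delta$ is continuous and not identically zero. By (9), $\widetilde\psi=\psi+\Delta$ satisfies (1).

On each of the two intervals that support $\Delta$, this function is smooth and vanishes at the endpoints. There $\Delta$, $\Delta'$ and $\Delta''$ are $O(1/m)$. The trivial bound and two integrations by parts show that the real function
$$
p(x)=\frac1{2\pi}\int_{\R}e^{-itx}\Delta(t)\,dt
\qquad\text{satisfies}\qquad
|p(x)|\le\frac{C}{m(1+x^2)},
$$
with $C$ independent of $m$. Fourier inversion and $\Delta(0)=0$ give
$$
\Delta(t)=-\int_{\R}(1-e^{itx})p(x)\,dx.
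$$
Since $\alpha\le1$, we have $|x|^{1+\alpha}\le1+x^2$, so (3) gives $\nu(x)\ge c(1-|\beta|)/(1+x^2)$. Hence $|p|\le\nu$ for large $m$. For such $m$, the function $\widetilde\psi$ has the L\'evy--Khintchine form with L\'evy density $\nu-p\ge0$ and a modified drift. It is therefore the exponent of an infinitely divisible law different from that of $Y$. $\Box$

\smallskip

{\sc Remark 1}. Part (ii) applies, for example, to a Cauchy law with nonzero center. Placing this example on a line in $\R^r$ shows that fullness cannot be omitted for asymmetric stable laws in Theorem 1.

\section{Convergence of random sequences with independent indices and its converse}

\subsection{Transfer theorem and its converse for arbitrary multivariate random sequences}

Let $\{S_k\}_{k\ge1}$ be any random vectors in $\R^r$. Let each $N_n$ be a positive integer-valued random variable independent of this sequence, and let $b_k\to\infty$, $d_n\to\infty$ be positive numbers. Put
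$$
Y_k=S_k/b_k,\qquad T_n=b_{N_n}/d_n,\qquad Z_n=S_{N_n}/d_n.
$$
Conditions (a), (b), (c) of the Introduction read $Y_k\To Y$, $T_n\To T$ and $Z_n\To T\circ Y$. We say that the laws of $Y_k$ {\it oscillate slowly} if
$$
\lambda(Y_k,Y_l)\to0\quad\text{whenever }k,l\to\infty\text{ and }b_l/b_k\to1.\eqno(10)
$$

{\sc Theorem 3}. {\it Let $0<\E\|Y\|^{\epsilon}<\infty$ for some $\epsilon>0$.
\begin{enumerate}
\item[{\rm(i)}] Suppose that {\rm(a)} holds. Then $Z_n$ converges in law if and only if $T_n$ does. For every $T\ge0$, conditions {\rm(b)} and {\rm(c)} are equivalent.
\item[{\rm(ii)}] Suppose that {\rm(b)} holds with $T\in{\cal U}_+$ and that $d_{n+1}/d_n\to1$. Then {\rm(a)} holds if and only if both {\rm(c)} and $(10)$ hold.
\end{enumerate}}

Theorem 5 of \cite{KZ2019} is part (i) for an elliptically contoured stable $Y$, under the additional assumption that $N_n\to\infty$ in probability. The quantities $b_n^{1/\alpha}$, $d_n^{1/\alpha}$, $U^{1/\alpha}$ of that paper are our $b_n$, $d_n$, $T$, and our proof of (i) follows its plan of tightness and identifiability.

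The main new assertion is (ii). As is customary in Tauberian theory \cite[Chapter II]{Korevaar2004}, we reduce it to a convolution equation. Wiener's theorem would then require that the Mellin transform of $T$ have no zeros on the imaginary axis. Positivity and Lemma 1 make that condition unnecessary.

\smallskip

{\sc Proof}. {\it Part} (i). Let $g$ be as in the definition of $\lambda$. Conditioning on $N_n$, for $M\ge1$ and $K\in\mathbb{N}$ we get
\begin{align*}
|\E g(Z_n)-\E g(T_n\circ Y)|\le{}&2\P(T_n>M)+M\sup_{k>K}\lambda(Y_k,Y)\\
&+\max_{k\le K}|\E g(S_k/d_n)-\E g(b_kY/d_n)|.
\end{align*}
The last term tends to zero because $d_n\to\infty$. So (b) implies (c), and the same is true along any subsequence.

Conversely, let $Z_n$ converge. Choose $\rho,p>0$ and $K$ so that $\P(\|Y_k\|>\rho)\ge p$ for $k>K$. For large $n$ we have $d_n\ge\max_{k\le K}b_k$, and then
$$
\P(\|Z_n\|>\rho M)\ge p\,\P(T_n>M),\qquad M\ge1.
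$$
Hence $\{T_n\}$ is tight. For each of its subsequential limits $T'$, the law of $T'\circ Y$ is the limit law of $Z_n$. By Lemma 2 all these limits have the same law, which under (c) is the law of $T$.

\smallskip

{\it Part} (ii). Condition (a) clearly implies (10), and it implies (c) by part (i). Assume now (b), (c) and (10).

{\it Step 1: choice of indices.} Let $n(x)$ be the first $n$ with $d_n\ge x$. Then $d_{n(x)}/x\to1$ as $x\to\infty$. Fix $\tau>0$ in the support of $T$. For each $\delta>0$,
$$
\liminf_{n\to\infty}\P(|T_n/\tau-1|<\delta)>0.\eqno(11)
$$
In particular, for all large $n$ some $b_k$ satisfies $|b_k/(\tau d_n)-1|<\delta$. Taking $n=n(x/\tau)$, we see that an index $k(x)$ minimizing $|b_k/x-1|$ satisfies $b_{k(x)}/x\to1$.

{\it Step 2: tightness of $\{Y_k\}$.} Given $\eta>0$, use (10) to choose $\delta\in(0,\frac12)$ and $K$ so that $\lambda(Y_k,Y_l)<\eta$ whenever $k,l>K$ and $|b_l/b_k-1|<2\delta$. Put $n=n(b_k/\tau)$. For all large $k$ the event in (11) has probability at least some $p=p(\delta)>0$. Every value $l$ of $N_n$ on this event satisfies $l>K$ and $|b_l/b_k-1|<2\delta$, so that $\P(\|Y_l\|>M)\ge\P(\|Y_k\|>M+1)-\eta$. Hence
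$$
\P(\|Z_n\|>\tau M/2)\ge p\,\big(\P(\|Y_k\|>M+1)-\eta\big).
$$
Since $\{Z_n\}$ is tight and $\eta$ is arbitrary, $\{Y_k\}$ is tight.

{\it Step 3: a convolution equation.} Let $g$ have Lipschitz constant at most $1$, let $0\le g\le1$, and let $g$ vanish outside a shell $\rho\le\|y\|\le\rho'$, where $0<\rho<\rho'$. By Step 2 it suffices to prove that $\E g(Y_k)\to\E g(Y)$ for each such $g$. Indeed, every subsequential limit law then agrees with that of $Y$ off the origin, and so equals it.

Put $g_k(u)=\E g(uY_k)$ and $G_*(u)=\E g(uY)$ for $u\ge0$. Then $g_k(0)=0$, and
$$
|g_k(u)-g_k(u')|\le\E\min\{1,|u-u'|\,\|Y_k\|\},\qquad
|g_k(u)-g_l(u)|\le\max\{1,u\}\lambda(Y_k,Y_l).\eqno(12)
$$
By tightness, the family $\{g_k\}$ is uniformly equicontinuous.

Take any sequence $k_j\to\infty$. Put $x_j=b_{k_j}$, $G_j(u)=g_{k(ux_j)}(u)$ for $u>0$, and $G_j(0)=0$. Along any subsequence, $G_j(u_j)-G_j(u_j')\to0$ whenever $u_j$ and $u_j'$ have a common finite limit $u$. For $u>0$ this follows from (10), (12) and Step 1. For $u=0$ both terms tend to zero by equicontinuity. By the Arzel\`a--Ascoli diagonal argument, we may pass to a subsequence along which $G_j$ converges locally uniformly on $[0,\infty)$ to a continuous function $G$, with $0\le G\le1$ and $G(0)=0$. The same estimates give, also along further subsequences,
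$$
g_{l_j}(u_j)\to G(u)\quad\text{whenever }u_j\to u\text{ and }b_{l_j}/x_j\to u\in[0,\infty).\eqno(13)
$$

Fix $c>0$ and put $n_j=n(cx_j)$, so that $d_{n_j}/x_j\to c$. By (13) and compactness, for each $M$,
$$
\sup_{l:\ b_l\le Md_{n_j}}\big|g_l(cb_l/d_{n_j})-G(cb_l/d_{n_j})\big|\to0.
$$
By independence, $\E g(cZ_{n_j})=\E g_{N_{n_j}}(cT_{n_j})$. By (b) and the last display, this tends to $\E G(cT)$. By (c), it also tends to $\E G_*(cT)$. Thus
$$
\E G(cT)=\E G_*(cT),\qquad c>0.\eqno(14)
$$

{\it Step 4: solution of the equation.} Put $F(x)=G(e^x)$ and $F_*(x)=G_*(e^x)$, and let $\mu$ be the nonzero finite measure $\P(-\log T\in\cdot\,,\ T>0)$. Since $G(0)=G_*(0)=0$, equation (14) says that $F*\mu=F_**\mu$. From $F_*(x)\le\P(\rho\le e^x\|Y\|\le\rho')$ we get
$$
\int_{\R}(1+e^{-\epsilon x})F_*(x)\,dx\le\big(1+\rho^{-\epsilon}\E\|Y\|^{\epsilon}\big)\log\frac{\rho'}{\rho}<\infty.
$$
Because $F\ge0$, integrating the convolution equation gives $\int F=\int F_*<\infty$. We may therefore take Fourier transforms. As $\widehat\mu(0)>0$, the transforms of $F$ and $F_*$ agree near zero. Lemma 1, applied to the measures with densities $F_*$ and $F$, and continuity yield $F=F_*$.

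By (13), $\E g(Y_{k_j})=g_{k_j}(1)\to G(1)=\E g(Y)$ along the chosen subsequence. Since the initial sequence $k_j$ was arbitrary, (a) follows. $\Box$

\smallskip

{\sc Remark 2}. The restrictions in (ii) cannot simply be dropped. In the following examples $b_k=k$, conditions (b) and (c) hold, and (a) fails.
\begin{itemize}
\item Without (10): take $N_n=d_n=2n$, with $S_k=kY$ for even $k$ and $S_k=0$ for odd $k$.
\item Without $d_{n+1}/d_n\to1$: take $N_n=d_n=2^n$ and $S_k=k\cos^2(\pi\log_2k)Y$.
\item Without a restriction on $Y$: let $r=1$, and let $\log Y$ and $\log\widetilde Y$ have different characteristic functions that agree on $[-1,1]$, as provided by P\'olya's criterion. Let $\log T$ have characteristic function $\max\{0,1-|s|\}$. Then $T\circ\widetilde Y\eqd T\circ Y$. Take $S_k=k\widetilde Y$, $d_n=n$ and $N_n=\lceil nT\rceil$.
\end{itemize}

\subsection{Transfer theorem and its converse for random sums of random vectors}

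We turn to the row-wise i.i.d.\ arrays and conditions (A), (B), (C) of the Introduction. Let $\phi_n$ be the characteristic function of $X_{n,1}$, and write $L_n=L_{N_n/k_n}$. Wherever $\phi_n(t)\ne0$, for any choice of the logarithm,
$$
\E\exp\{it^{\top}S_{n,N_n}\}=\E\phi_n(t)^{N_n}=L_n(-k_n\log\phi_n(t)).\eqno(15)
$$
The reduction of the converse problem to uniqueness by a compactness argument is classical on the line \cite{SF1971, Szasz1972, GK1996}. We include a short proof that covers vectors and allows $U$ to have an atom at zero.

\smallskip

{\sc Lemma 5}. {\it If {\rm(B)} holds with $U\in{\cal U}_+$ and $\{S_{n,N_n}\}$ is tight, then $\{S_{n,k_n}\}$ is tight.}

\smallskip

{\sc Proof}. We have $|L_U|<1$ inside $\Pi$, and $\{y:L_U(iy)=1\}$ is a proper closed subgroup of $\R$. So for every sufficiently small $\eta>0$ the function $1-L_U$ has no zeros on the semicircle $\{z\in\Pi:|z|=\eta\}$. Hence there are $\gamma>0$ and $n_0$ such that $|1-L_n|\ge\gamma$ on this semicircle for $n\ge n_0$. By tightness, there is $\delta>0$ such that the left side of (15) differs from $1$ by less than $\gamma$ for all $n$ and all $\|t\|\le\delta$.

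Fix such a $t$ and $n\ge n_0$. Consider the continuous path $z(s)=-k_n\log\phi_n(st)$ in $\Pi$, with $z(0)=0$. It is defined for $0\le s\le1$ up to the first zero of $\phi_n(st)$, at which $|z(s)|$ would tend to infinity. By (15) it never meets the semicircle. So it is defined on all of $[0,1]$, and $|1-\phi_n(t)^{k_n}|\le|z(1)|<\eta$. The characteristic functions of $S_{n,k_n}$ are thus equicontinuous at zero, which gives tightness. $\Box$

\smallskip

{\sc Theorem 4}. {\it Let $Y$ be a nondegenerate infinitely divisible vector in $\R^r$.
\begin{enumerate}
\item[{\rm(i)}] Suppose that either $Y$ is symmetric, or $r\ge2$ and $Y$ is full and operator stable. Then, for every $U\in{\cal U}_+$, any two of {\rm(A)}, {\rm(B)}, {\rm(C)} imply the third.
\item[{\rm(ii)}] Suppose that $r=1$ and $Y$ is stable with exponent $(2)$. The same conclusion holds for all arrays, all indices and all $U\in{\cal U}_+$ with $\E U<\infty$ if and only if $\alpha>1$, or $|\beta|=1$, or $\beta=a=0$.
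\end{enumerate}}

{\sc Proof}. The first two implications below are the classical ones. They hold for every nondegenerate $Y$.

{\it From} (A) {\it and} (B) {\it to} (C). Under (A), on each ball centered at the origin the continuous logarithm of $\phi_n$ exists for large $n$, and $-k_n\log\phi_n\to\psi$. So the right side of (15) tends to $L_U(\psi(t))$.

{\it From} (A) {\it and} (C) {\it to} (B). Since $\{\Re\psi=0\}$ is a proper closed subgroup of $\R^r$, there is a vector $e$ with $\Re\psi(se)>0$ for $0<s<1$. Let $V$ be a vague subsequential limit on $[0,\infty)$ of the laws of $N_n/k_n$. Passing to the limit in (15), we obtain
$$
\int_{[0,\infty)}e^{-u\psi(se)}V(du)=L_U(\psi(se)),\qquad0<s<1.
$$
The points $\psi(se)$ form a nonconstant curve inside $\Pi$. By the identity theorem the Laplace transform of $V$ is $L_U$, so $V$ is the law of $U$.

{\it From} (B) {\it and} (C) {\it to} (A). By Lemma 5, every subsequence of $S_{n,k_n}$ has a further subsequence converging to some $\widetilde Y$. This limit is infinitely divisible because $k_n\to\infty$. The first implication gives $\widetilde Y(U)\eqd Y(U)$. In case (i), and in the three cases listed in (ii), Theorems 1 and 2(i) yield $\widetilde Y\eqd Y$. So (A) holds.

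Finally, for any other univariate stable law take $U$ and $\widetilde\psi$ from Theorem 2(ii). Let $\phi_n=e^{-\widetilde\psi/n}$, $k_n=n$ and $N_n=nU$. Then (B) and (C) hold with equality in law for every $n$, while $S_{n,n}$ has exponent $\widetilde\psi\ne\psi$. $\Box$

\smallskip

In the two corollaries below, $S_k=X_1+\ldots+X_k$ for a single sequence of i.i.d.\ vectors independent of the indices. The first identifies the domain of attraction of a mixture with that of the law being mixed.

\smallskip

{\sc Corollary 1}. {\it Let $Y$ be as in Theorem $4${\rm(i)}, and let $N_n/n\To U\in{\cal U}_+$. For any matrices $A_n$ and vectors $a_n$,
$$
A_n(S_{N_n}-N_na_n)\To Y(U)\quad\text{if and only if}\quad A_n(S_n-na_n)\To Y.
$$}

{\sc Proof}. Apply Theorem 4(i) to $X_{n,j}=A_n(X_j-a_n)$ with $k_n=n$. $\Box$

\smallskip

For example, let $Y$ be centered normal with a positive definite covariance matrix $\Sigma$. Then, whatever $U\in{\cal U}_+$ is the limit of $N_n/n$, the convergence $n^{-1/2}S_{N_n}\To\sqrt U\circ Y$ holds if and only if $X_1$ has mean zero and covariance matrix $\Sigma$. The choice $L_U(z)=(1+(2z)^{\alpha/2})^{-\nu}$, with $0<\alpha\le2$ and $\nu>0$, gives the multivariate generalized Linnik limits of \cite{KZ2019}.

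The second corollary shows that, for a single i.i.d.\ sequence with regular norming, condition (10) can be removed from Theorem 3. It applies in every dimension, so the univariate counterexamples do not occur in this setting.

\smallskip

{\sc Corollary 2}. {\it Let $r\ge1$, and let $Y$ be nondegenerate and strictly $\alpha$-stable. Let $b_k$ be nondecreasing and regularly varying with index $1/\alpha$, let $d_n\to\infty$ with $d_{n+1}/d_n\to1$, and let $T\in{\cal U}_+$. Then any two of {\rm(a)}, {\rm(b)}, {\rm(c)} imply the third.}

\smallskip

{\sc Proof}. By Theorem 3 it suffices to derive (10) from (b) and (c). Put $n_k=n(b_k)$, so that $d_{n_k}/b_k\to1$. Then $b_{N_{n_k}}/b_k\To T$, and monotonicity and regular variation give $N_{n_k}/k\To T^{\alpha}$. Apply Lemma 5 to the array whose $k$th row consists of the vectors $X_j/d_{n_k}$. It shows that $\{Y_k\}$ is tight.

Now let $l>k\to\infty$ with $b_l/b_k\to1$. Then $l/k\to1$ and $b_{l-k}/b_l\to0$. We have
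$$
Y_l-Y_k=\frac{S_l-S_k}{b_l}+\Big(\frac{b_k}{b_l}-1\Big)Y_k,\qquad
\frac{S_l-S_k}{b_l}\eqd\frac{b_{l-k}}{b_l}\,Y_{l-k}.
$$
By tightness $Y_l-Y_k\to0$ in probability, and (10) follows. $\Box$

\end{document}
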